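# A Tight Accuracy Limit for Parameter Freezing in Deep Gaussian-Initialized VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter freezing lowers the measurement cost of the variational quantum eigensolver (VQE) by holding most angles at their initial values. We determine, up to constants in the exponent, how much accuracy this must cost. We consider the $L$-layer CZ hardware-efficient ansatz on a connected bounded-degree graph of $N$ qubits, initialized with Gaussian angles of variance $c/L$. Suppose that $k$ parameters per qubit stay active, where $k$ is large, $L\ge k^C$ and $N\ge C\log k$. For every Hamiltonian and every mask fixed in advance, with overwhelming probability no choice of the active angles reaches an energy at which the entropy per qubit is below $k^{-C\log k}$. Conversely, a periodic mask that needs no learning matches the energy of the ansatz at any constant depth, up to an expected error of $k^{-\Omega(\log k)}$ per bounded local term. For $H=\sum_n(I-Z_n)/2$ the bounds meet: the optimal expected error per qubit is $k^{-\Theta(\log k)}$. In sufficiently deep circuits, a constant total error for this Hamiltonian therefore takes $N2^{\Theta(\sqrt{\log N})}$ active parameters.

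## 1 Introduction

A parameter-shift gradient costs two circuit evaluations per trainable angle. TITAN [1] reduces this cost by predicting, from the Hamiltonian and the ansatz, a set of angles to freeze before training starts. Its theoretical component refines Gaussian initialization [2]. With angles of variance $c/L$ and a final layer of random single-qubit gates, the expected squared gradient norm of a local observable stays bounded below at every depth. The experiments in [1] report small energy losses after freezing, which raises a question: *how small can the loss be made, given an ideal predictor and an ideal optimizer?*

The obstacle is that a frozen angle keeps its random value. Each frozen angle is small, but their total variance on each qubit is of order one. The active angles must cancel this disorder. They can depend on all the frozen values, so the disorder cannot be treated as independent noise.

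We answer the question for deep CZ circuits on connected bounded-degree graphs. Our first contribution is a lower bound for every mask and every Hamiltonian, stated through the low-energy entropy (Theorem 1). Our second is a periodic mask whose error, relative to a shallow ansatz, decays faster than every power of the number $k$ of active parameters per qubit (Theorem 2). For non-interacting spins, and depth at least a fixed power of $k$, they combine to give

$$\text{optimal expected energy error per qubit}=k^{-\Theta(\log k)}.$$

Thus the error cannot decay exponentially in $k$, and a learned mask can improve on the periodic one only in the constant in the exponent. The same proofs determine the high-precision circuit complexity of the initial state, again up to the constant in the exponent (Corollary 2).

## 2 Background and Related Works

**Ansatz and initialization.** The qubits are the vertices of a connected graph of maximum degree at most $\Delta$, where $\Delta\ge2$. We write $\partial v$ for the set of neighbors of $v$. Each of the $L$ layers applies RX to every qubit, then RY to every qubit, then CZ to every edge. A product unitary $U=\otimes_nU_n$ ends the circuit. The $2NL$ angles are independent $\mathcal N(0,\gamma^2)$ variables with $\gamma^2=c/L$. This is the setting of [1, Appendix C] with the same CZ pattern in each layer. There $U$ is random; our results hold for each fixed $U$.

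Since $\mathrm{CZ}^2=I$, the circuit equals

$$V(\boldsymbol\theta)=U\,\mathrm{CZ}^L\prod_pe^{-i\theta_pG_p/2}.\tag{1}$$

In order of action, an odd layer has the *generators* $X_v$ and then $Y_v$. An even layer has the generators $X_vZ_{\partial v}$ and then $Y_vZ_{\partial v}$. Each of these sublayers consists of $N$ commuting rotations. Let $\psi(\boldsymbol\theta)$ be the density matrix of $V(\boldsymbol\theta)|0\rangle^{\otimes N}$.

**Freezing.** A *mask* $\mathcal A$ is the set of active coordinates. The best energy available to any optimizer from the initialization $\boldsymbol\theta$ is

$$E_{\mathcal A}(\boldsymbol\theta)=\min\{\mathrm{Tr}[H\psi(\boldsymbol\theta')]:\theta'_p=\theta_p\text{ for all }p\notin\mathcal A\}.$$

**Notation.** Logarithms and entropies are in base 2. We write $S$ for von Neumann entropy, $D$ for relative entropy and $h_2$ for binary entropy. Unless stated otherwise, the letter $C$ and all implied constants depend only on $c$ and $\Delta$. For a Hamiltonian $H=\sum_P\alpha_PP$ with ground energy $E_0$, define

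$$s_H(\varepsilon)=\frac1N\max\{S(\sigma):\mathrm{Tr}[H\sigma]\le E_0+\varepsilon N\},\qquad \|H\|_{\rm loc}=\sum_P|\alpha_P|\,|P|,$$

where $|P|$ is the weight of the Pauli string $P$.

**Related works.** Three directions are closest.

(i) *Parameter-space reduction.* Besides [1], recent work studies freezing-based optimizers [3] and quantum lottery tickets [4]. Jacobian and Fisher-rank methods identify locally redundant parameters [5, 6]. We know of no earlier published bound on the optimal accuracy at a given mask size under this initialization.

(ii) *Incompressibility of random circuits.* Dimension growth bounds exact circuit complexity [7]. Spectral gaps [8] and small-ball estimates [9] bound constant-error complexity, the latter by $\Omega(T/\log T)$ for $T$ all-to-all Haar gates. These results concern gates of order-one strength. Our circuit has bounded total variance per qubit, and its superlinear complexity comes from precision.

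(iii) *Hamiltonian simulation.* Bounded local Hamiltonians with arbitrary time dependence can be compiled with $\mathrm{poly}(N/\varepsilon)$ gates per unit time [10]. For slowly varying lattice Hamiltonians, $N\,\mathrm{polylog}(N/\varepsilon)$ gates suffice [11]. Worst-case gate lower bounds for specially built Hamiltonians appear in [11, 12]. A factor $2^{O(\sqrt{\log(1/\varepsilon)})}$ is familiar from optimizing the order of a product formula [13]. Circuit (1) is a discretized white-noise evolution, and we show that for it such a factor is necessary.

## 3 The Accuracy of Parameter Freezing

### 3.1 A Limit for Every Mask

**Theorem 1** (Lower bound). *There is a constant $C$ such that the following holds whenever $k\ge C$, $L\ge k^C$ and $N\ge C\log k$. Let $H$ be any Hamiltonian, and let $\varepsilon\ge0$ satisfy $s_H(\varepsilon)\le k^{-C\log k}$. Every mask with $|\mathcal A|\le kN$ obeys*

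$$\Pr_{\boldsymbol\theta}\big[E_{\mathcal A}(\boldsymbol\theta)\le E_0+\varepsilon N\big]\le2^{-k^2N}.$$

*If also $L\le2^{k/2}$, then with probability at least $1-2^{-k^2N/2}$ no mask of this size reaches that energy, even one chosen after seeing $\boldsymbol\theta$.*

The proof is in Appendix A. It follows the entropy of many copies of the state through the circuit. The active angles can remove only about $kN$ bits of it, up to logarithmic factors. If the final entropy is low, most frozen gates must have produced very little. The averaged state is then almost invariant under their generators. Commutators extend this invariance to rotations of size $2^{-O(\ell^2)}$ in exponentially many directions on a block of $\ell$ qubits. Such invariance forces about $2^\ell$ bits of entropy per block, which is a contradiction once $\ell$ is a large multiple of $\log k$.

The alternative between growth and invariance is an entropic counterpart of the dimension argument in [7]. The entropy budget is modeled on the second law with feedback [14].

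### 3.2 A Matching Periodic Mask

Let $E^{(L_0)}$ be the least energy of (1) over parameter vectors that vanish after layer $L_0$.

**Theorem 2** (Upper bound). *There is a constant $C$ such that, for all $k\ge C$, all $N$ and all $0\le L_0\le L$, there is a mask $\mathcal A$ with $|\mathcal A|\le(2L_0+k)N$ for which every Hamiltonian satisfies*

$$\mathbb E\,E_{\mathcal A}(\boldsymbol\theta)\le E^{(L_0)}+\|H\|_{\rm loc}\,k^{-(\log k)/C}.$$

*The mask consists of the first $L_0$ layers, followed by periodically spaced groups of whole layers.*

The proof is in Appendix B. Each active group cancels the next frozen window to order $\Theta(\log k)$. The construction uses a Zassenhaus-type product [17] and a commutator remainder estimate of the kind used for Trotter errors [18].

## 4 Applications

**Non-interacting spins.** Let $H_Z=\sum_n(I-Z_n)/2$.

**Corollary 1.** *For a suitable $C$, if $k\ge C$, $L\ge k^C$ and $N\ge C\log k$, then $H_Z$ satisfies*

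$$\min_{|\mathcal A|\le kN}\frac1N\,\mathbb E\,E_{\mathcal A}(\boldsymbol\theta)=k^{-\Theta(\log k)}.$$

*Proof.* Subadditivity and concavity give $s_{H_Z}(\varepsilon)\le h_2(\varepsilon)$ for $\varepsilon\le1/2$, so Theorem 1 gives the lower bound. The ground state is reached by preparing the product state $U^\dagger|0\rangle^{\otimes N}$, using layer 1 if $L$ is even and layer 2 if $L$ is odd. Hence $E^{(2)}=0$, and Theorem 2 gives the upper bound. □

In particular, if $L\ge2^{C\sqrt{\log N}}$, a constant expected total error takes $N2^{\Theta(\sqrt{\log N})}$ active parameters. Thus $N\,\mathrm{polylog}N$ parameters do not suffice. If the unused angles were set to zero instead of frozen, $2N$ parameters would give zero error.

**TFIM.** Consider the open chain $J\sum Z_nZ_{n+1}+h\sum X_n$ with $g=\big||J|-|h|\big|>0$. This covers the benchmark $J=-3$, $h=2$ of [1]. Its fermionic mode energies are twice the singular values of a bidiagonal matrix with entries $h$ and $J$. That matrix is a rank-one perturbation of a circulant whose singular values are at least $g$, so all but one mode have energy at least $2g$. Therefore $s_H(\varepsilon)\le h_2(\varepsilon/2g)+1/N$ for $\varepsilon\le g$. For $k\ge C$, $L\ge k^C$ and $N\ge k^{C\log k}$, Theorem 1 gives an error per qubit of at least $g\,k^{-O(\log k)}$.

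**Complexity of the initial state.**

**Corollary 2.** *For a suitable $C$, let $0<\varepsilon\le\min(1/N,1/C)$, and suppose that $N$ and $\log L$ are both at least $C\sqrt{\log(1/\varepsilon)}$. With probability at least $0.9$, the least number of two-qubit gates, on arbitrary pairs of the $N$ qubits, that prepare $\psi(\boldsymbol\theta)$ from $|0\rangle^{\otimes N}$ within trace distance $\varepsilon$ is $N2^{\Theta(\sqrt{\log(1/\varepsilon)})}$.*

The proof is in Appendix C.

## 5 Conclusion

In deep CZ circuits, the variance $c/L$ that preserves gradients also limits the accuracy of freezing. Even for non-interacting spins, an error $\varepsilon$ per qubit takes $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ active parameters per qubit once the circuit is large enough. A periodic mask attains this rate.

**Limitations.** The constants are not optimized, and the lower bound does not cover the depths $L\le15$ tested in [1]. Theorem 2 shows that good active angles exist, not that gradient descent finds them. For Hamiltonians without shallow ground states, the optimal error may exceed our lower bound. Every angle that is ever updated counts as active.

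# Appendix

## A Proof for Theorem 1

We use Pinsker's inequality, concavity of conditional entropy, and the following two results.

- **Continuity** [19]. If $\frac12\|\rho-\sigma\|_1=\epsilon$, then $|S(Q|R)_\rho-S(Q|R)_\sigma|\le2\epsilon\log\dim Q+(1+\epsilon)h_2(\frac{\epsilon}{1+\epsilon})$. The last term is at most 2.
- **Discrimination** [20]. If $n$ equiprobable states have pairwise root fidelity $\|\sqrt\rho\sqrt\sigma\|_1\le f$, some measurement identifies them with error probability at most $nf$.

For a state $\omega$ of $t$ copies of the system, write $g\cdot\omega=g^{\otimes t}\omega(g^\dagger)^{\otimes t}$. Theorem 1 will follow from the next statement.

**Proposition 1.** *There is an integer $A=A(c,\Delta)$ with the following property. Let $\ell\ge A$ be an integer, let $L\ge2^{A\ell}$ and $N\ge A\ell$, and put $\kappa=2^{\ell/2}$ and $t=2^{A\ell^2}$. Fix a mask with $|\mathcal A|\le\kappa N$. Let $\boldsymbol\theta$ be any random parameter vector such that*

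1. *the law $\nu$ of its frozen part satisfies $D(\nu\|\mu)\le\kappa N$, where $\mu$ is the Gaussian initialization law;*
2. *each active angle lies in a deterministic interval of length $t^{-3}$.*

*Then $S(\mathbb E\,\psi(\boldsymbol\theta))>N/t$.*

We first prove three lemmas. Until Proposition 1 is proved, the constants $C$ do not depend on $A$.

A *block* $Q$ consists of a connected set $T$, with $|T|\ge3$, together with all its neighbors. Its *block generators* are $X_v,Y_v$ for $v\in Q$ and $X_vZ_{\partial v}$ for $v\in T$. All are supported in $Q$. That such interactions generate the odd-weight strings is known [15]. We need a quantitative form, which uses group commutators much as the Solovay–Kitaev construction does [16].

**Lemma 1.** *Let $P$ be an odd-weight string on a block $Q$, let $0<\alpha\le1$, and let $|r|\le(\alpha/3)^{C|Q|}$. Then $e^{irP}$ is a product of at most $3^{C|Q|}$ rotations $e^{ixG}$, where each $G$ is a block generator and $|x|\le\alpha$.*

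*Proof.* We ignore the signs of strings. Conjugation by $e^{i\pi M/4}$ is then an involution $\tau_M$. It sends $P$ to $iMP$ if $M$ and $P$ anticommute, and fixes $P$ otherwise. A *move* is a map $\tau_G$ with $G$ a block generator. Note that $\tau_{\phi(M)}=\phi\,\tau_M\,\phi^{-1}$ for any sequence of moves $\phi$.

Single-qubit moves permute $X,Y,Z$ arbitrarily. Hence, for $v\in T$, the map $\tau_M$ costs $O(1)$ moves whenever $M$ has support exactly $\{v\}\cup\partial v$. Any odd-weight string $M$ inside this star is a product of two such strings. They differ exactly on the support of $M$, so they anticommute. Thus $\tau_M$ also costs $O(1)$ moves.

Take a spanning tree of $T$ and attach the rest of $Q$ as leaves. While at least three vertices remain, choose a leaf $u$, its neighbor $v\in T$, and another neighbor $w$ of $v$ in the tree. If $P_u\ne I$, use strings $M$ with support exactly $\{u,v,w\}$ as follows.

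- If $P_v=P_w=I$, first apply $\tau_M$ with $M_u\neq P_u$. All three letters become nontrivial.
- Now choose $M$ with $M_u=P_u$ that differs from $P$ at exactly one position where $P$ is nontrivial. Then $\tau_M$ clears the letter at $u$.

Delete $u$ and repeat. These steps preserve the parity of the weight, so they end at a single-qubit Pauli. Reversing them obtains $P$ from a generator by $j=O(|Q|)$ steps $M\mapsto M'=iGM$, with $G$ anticommuting with $M$.

For one such step, $e^{i\alpha G/2}Me^{-i\alpha G/2}=M\cos\alpha+M'\sin\alpha$. Put $\sin\varphi=\sin r/\sin\alpha$ and $\tan2b=-\tan\varphi\cos\alpha$, using principal values. Since $M'$ anticommutes with $M$,

$$e^{ibM}e^{i\alpha G/2}e^{i\varphi M}e^{-i\alpha G/2}e^{ibM}=e^{2ibM}(\cos\varphi+iM\sin\varphi\cos\alpha)+iM'\sin r=e^{irM'}.$$

Here $|b|\le|\varphi|\le3|r|/\alpha$. If $|r|\le(\alpha/3)^{j+1}$, recursion gives at most $3^{j+1}$ rotations, each of angle at most $\alpha$. □

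Fix a qubit $v_0\in Q$, and put $Q'=Q\setminus\{v_0\}$ and $d=2^{|Q'|}$. For each of the $d^2$ strings $P$ on $Q'$, let $\tilde P=P$ if $|P|$ is odd and $\tilde P=PZ_{v_0}$ otherwise. Every $\tilde P$ has odd weight. For $x\in\{0,1\}^{d^2}$, let $g_x=\prod_Pe^{irx_P\tilde P}$ in a fixed order.

For a state $\omega$ of $t$ copies of $Q$ and another system $R$, and uniform $x$, define the Holevo information

$$\chi(\omega)=S(\mathbb E_x\,g_x\cdot\omega)-S(\omega)\ge0.$$

**Lemma 2.** *Let $|Q|\ge6$, $0<r\le d^{-10}$ and $t\ge r^{-4}$.*

*(a) Every $\omega$ satisfies $\chi(\omega)\le d^2\max_x\|g_x\cdot\omega-\omega\|_1+2$.*

*(b) If a state $\sigma$ on $QR$ has $S(Q|R)_\sigma<|Q|/2$, then $\chi(\sigma^{\otimes t})\ge d/8$.*

*Proof.* For (a), apply continuity to the entropy of $x$ conditioned on the quantum register, comparing the ensemble $g_x\cdot\omega$ with the constant ensemble $\omega$.

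For (b), put $\beta=d^{-5}$. Select strings greedily so that each new $[\tilde P,\sigma]$ has trace-norm distance more than $\beta$ from the complex span of the previous ones. We claim that $d/2$ strings can be selected.

Suppose not. For $a\in\{0,1\}$, let $\sigma_a=\langle a|_{v_0}\sigma|a\rangle_{v_0}$. All commutators $[P,\sigma_a]$ then lie within $\beta$ of a subspace of dimension less than $d/2$. Send each $P$ to a nearest point of that subspace and extend linearly. This gives a map $\Lambda$ of rank less than $d/2$ such that

$$\|[M,\sigma_a]-\Lambda(M)\|_1\le\beta d^2\quad\text{for every operator }M\text{ on }Q'\text{ with }\|M\|\le1.$$

Given unit vectors $u,v$, each of the conditions $\Lambda(uw^\dagger)=0$ and $\Lambda(wv^\dagger)=0$ restricts $w$ to a subspace of codimension less than $d/2$. Some unit vector $w$ satisfies both. Since $uv^\dagger=(uw^\dagger)(wv^\dagger)$, we get $\|[uv^\dagger,\sigma_a]\|_1\le2\beta d^2$.

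A Pauli string is a sum of $d$ such rank-one operators, and $\sigma_{Q'R}=\sigma_0+\sigma_1$. Hence $\|[P,\sigma_{Q'R}]\|_1\le4d^{-2}$ for all $P$. Averaging over $P$ gives $\|\sigma_{Q'R}-\frac Id\otimes\sigma_R\|_1\le4d^{-2}$. By continuity, $S(Q'|R)\ge|Q|-2$. So $S(Q|R)\ge|Q|-3\ge|Q|/2$, a contradiction. This proves the claim.

Fix the bits of $x$ outside the $d/2$ selected strings. Taylor's theorem gives

$$\Big\|g_x\sigma g_x^\dagger-\sigma-ir\sum_Px_P[\tilde P,\sigma]\Big\|_1\le2d^4r^2.$$

For two different settings of the selected bits, consider the last selected string at which they differ. It shows that the two states are at least $r\beta-4d^4r^2\ge r\beta/2$ apart in trace norm. By the Fuchs–van de Graaf inequality, their $t$-th tensor powers have root fidelity at most $e^{-tr^2\beta^2/32}\le e^{-d^{10}/32}$.

The selected bits can therefore be decoded with error probability at most $1/2$. By the Holevo bound and Fano's inequality, their mutual information with the register, given the other bits, is at least $d/4-1\ge d/8$. By the chain rule, this is a lower bound on $\chi(\sigma^{\otimes t})$. □

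For the last lemma, list the rotations of (1) in any order obtained by exchanging commuting gates. Let $\psi_p$ be the pure state after $p$ rotations, and let $\rho_p=\mathbb E\,\psi_p^{\otimes t}$.

**Lemma 3.** *Assume conditions 1 and 2 of Proposition 1, with $t\ge\Delta+1$, and suppose that $S(\mathbb E\psi(\boldsymbol\theta))\le N/t$. Then $S(\rho_p)\le16\kappa N$ for all $p$. Moreover, the frozen gates have costs $e_p\ge0$ with $\sum_pe_p\le12\kappa N$ such that, for all real $x$,*

$$\|\rho_p-\rho_{p-1}\|_1\le C\sqrt{e_p},\qquad\|e^{ixG_p}\cdot\rho_{p-1}-\rho_{p-1}\|_1\le C(1+|x|/\gamma)\sqrt{e_p}.\tag{2}$$

*Proof.* Let $B_p$ be a register holding $\psi_p^{\otimes t}$, and let $W_p$ be the frozen angles after position $p$. For a collection $W$ of frozen angles, write $D(W)$ for the relative entropy of its law from the Gaussian law. Define

$$J_p=D(W_p)+I(W_p:B_p),\qquad\Psi_p=S(\rho_p)-2J_p.$$

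Initially $\Psi_0\ge-2\kappa N$. At the end $J=0$, and subadditivity gives $\Psi=S(\rho)\le tS(\mathbb E\psi)\le N$.

*Active gates.* An active gate is a fixed unitary followed by a rotation through an angle of at most $t^{-3}$. The fixed unitary changes no entropy. The small rotation moves the $t$-copy state by at most $t^{-2}$ in trace norm. It also preserves the marginal outside a set of at most $t(\Delta+1)$ qubits. Both facts hold sample by sample, so they survive conditioning on $W_p$. By continuity, $S(B)$ and $S(B|W_p)$ each change by at most 3. Since $\Psi=2S(B|W)-S(B)-2D(W)$, the potential drops by at most 9.

*Frozen gates.* Let $w=\theta_p$, and put

$$a=D(w)+I(w:B_{p-1}),\qquad a'=D(w)+I(w:B_p),\qquad e_p=a+a'.$$

Given $w$, the gate is a fixed unitary, so $a'-a=S(\rho_p)-S(\rho_{p-1})$. For the same reason, the chain rule gives

$$J_{p-1}-a=D(W_p)+I(W_p:wB_{p-1})=D(W_p)+I(W_p:wB_p)\ge J_p.$$

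Hence $e_p=2a+S(\rho_p)-S(\rho_{p-1})\le\Psi_p-\Psi_{p-1}$. Summing yields $\sum e_p\le N+2\kappa N+9\kappa N\le12\kappa N$.

A frozen gate lowers $S(\rho)$ by at most $e_p$, and an active gate lowers it by at most 3. Comparison with the final state gives $S(\rho_p)\le N+12\kappa N+3\kappa N\le16\kappa N$.

*Invariance.* Let $\mu_1=\mathcal N(0,\gamma^2)$. By Pinsker's inequality, the state of $(w,B_{p-1})$ is within $\sqrt{2a}$ of $\mu_1\otimes\rho_{p-1}$ in trace norm. Likewise, the state of $(w,B_p)$ is within $\sqrt{2a'}$ of $\mu_1\otimes\rho_p$. Apply the gate, controlled on $w$, to the first comparison. The triangle inequality gives

$$\mathbb E_{w\sim\mu_1}f(w)\le2\sqrt{e_p},\qquad f(w):=\|e^{-iwG_p/2}\cdot\rho_{p-1}-\rho_p\|_1.$$

Put $q(x)=\|e^{-ixG_p/2}\cdot\rho_{p-1}-\rho_{p-1}\|_1$. Then $q(x)\le f(w)+f(w+x)$ for every $w$. The density of $\mu_1$ is $\Omega(1/\gamma)$ on $[-\gamma,2\gamma]$. Averaging over $w\in[0,\gamma]$ therefore gives $q(x)\le C\sqrt{e_p}$ for $|x|\le\gamma$. Subadditivity of $q$ proves the second bound in (2). The first follows by averaging $\|\rho_p-\rho_{p-1}\|_1\le f(w)+q(w)$ over $\mu_1$. □

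*Proof of Proposition 1.* Suppose that $S(\mathbb E\psi)\le N/t$.

**Step 1: Blocks.** In a rooted spanning tree, repeatedly remove a minimal descendant subtree with at least $\ell$ vertices. Each such subtree has at most $\Delta\ell$ vertices. After trimming, we obtain $\lfloor N/(\Delta\ell)\rfloor$ disjoint connected sets of size $\ell$. The block of each set meets $O(\ell)$ other blocks. A greedy choice gives disjoint blocks $Q_1,\dots,Q_m$ with

$$m\ge N/(C\ell^2),\qquad\ell\le|Q_i|\le(\Delta+1)\ell.$$

**Step 2: A round of low cost.** A *round* consists of an odd layer and the first sublayer of the next layer. There are $\lfloor L/2\rfloor$ rounds. Reorder each round so that it first *visits* $Q_m,Q_{m-1},\dots,Q_1$ in turn, and then applies its remaining gates. A visit applies the gates of that block's generators in their original order. The blocks are disjoint and contain the supports of their generators, so only commuting gates are exchanged. Apply Lemma 3 to this ordering.

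Charge each visit the sum of its costs $e_p$ plus its number of active gates. The total charge is at most $13\kappa N$. By averaging and Markov's inequality, there is a round in which all but at most $m/(6(\Delta+1))$ visits have charge at most

$$b=C\kappa\ell^2/L<1.$$

Call these visits *good*. They contain no active gate. Let $\phi$ be the random pure state at the start of this round, and let $\rho=\mathbb E\,\phi^{\otimes t}$.

**Step 3: Approximate invariance.** Let $\rho^{(i)}$ be the averaged $t$-copy state at the start of a good visit $i$. The visit has $O(\ell)$ gates and uses every block generator $G$. The first bound in (2) transfers the second to the start of the visit. Since $\gamma^2L=c$,

$$\|e^{ixG}\cdot\rho^{(i)}-\rho^{(i)}\|_1\le C(\ell+|x|/\gamma)\sqrt b\le C\sqrt\kappa\,\ell^2\big(L^{-1/2}+|x|\big).\tag{3}$$

Choose $C_1$ so that $d^2\,3^{C|Q_i|}\le2^{C_1\ell}$ for all blocks, with $C$ as in Lemma 1. Set $\alpha=2^{-(2C_1+1)\ell}$, and choose $r=2^{-O(\ell^2)}$ small enough for Lemmas 1 and 2. For large $A$, we have $t\ge r^{-4}$ and $L\ge\alpha^{-2}$, and (3) is at most $2^\ell\alpha$ when $|x|\le\alpha$.

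By Lemma 1, each $g_x$ is a product of at most $2^{C_1\ell}$ such rotations. Hence it moves $\rho^{(i)}$ by at most $2^{-C_1\ell}\le d^{-2}$.

Let $R_i$ be the complement of $Q_i\cup\dots\cup Q_m$, so that $R_{i+1}=Q_iR_i$. Let $\chi_i$ denote $\chi$ for the block $Q_i$, evaluated on the marginal on the $t$ copies of $Q_iR_i$. The earlier visits of the round act outside $Q_iR_i$, so $\rho$ and $\rho^{(i)}$ have the same marginal there. Lemma 2(a) gives $\chi_i(\rho)\le3$ for every good $i$.

**Step 4: Invariance forces entropy.** Averaging over $g_x$ does not change the marginal on $R_i$. Thus $S(Q_i|R_i)_\omega+\chi_i(\omega)$ is the conditional entropy of $\mathbb E_x\,g_x\cdot\omega$, which is concave in $\omega$. For good $i$, it follows that

$$S(Q_i|R_i)_\rho+3\ge\mathbb E\big[t\,S(Q_i|R_i)_\phi+\chi_i(\phi^{\otimes t})\big].$$

For the other indices, concavity gives $S(Q_i|R_i)_\rho\ge t\,\mathbb E\,S(Q_i|R_i)_\phi$. Similarly, $S(R_1)_\rho\ge t\,\mathbb E\,S(R_1)_\phi$. Add all these inequalities. The terms multiplied by $t$ sum to $t\,\mathbb E\,S(\phi)=0$, so

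$$S(\rho)\ge\mathbb E\sum_{i\text{ good}}\chi_i(\phi^{\otimes t})-3m.\tag{4}$$

For each pure $\phi$, we have $\sum_iS(Q_i|R_i)_\phi=-S(R_1)_\phi\le0$, and the $i$-th term is at least $-|Q_i|$. Hence the blocks with $S(Q_i|R_i)_\phi<|Q_i|/2$ contain at least a third of all block qubits. There are at least $m/(3(\Delta+1))$ such blocks, and at least $m/(6(\Delta+1))$ of them are good. Lemma 2(b) and (4) give

$$S(\rho)\ge m\Big(\frac{2^{\ell-4}}{6(\Delta+1)}-3\Big)\ge\frac{2^\ell N}{C\ell^2}.$$

For large $\ell$, this exceeds $16\kappa N=16\cdot2^{\ell/2}N$, contradicting Lemma 3. □

*Proof of Theorem 1.* Take $\ell=\lceil6\log k\rceil$, so that $\kappa\ge k^3$. For large $C$, the size conditions of Proposition 1 hold, and $s_H(\varepsilon)\le1/t$.

The state is $2\pi$-periodic in each angle. Cover $[0,2\pi]^{\mathcal A}$ by at most $(8t^3)^{kN}$ closed boxes of side $t^{-3}$. For each box, consider the event that some active angles in the box reach energy at most $E_0+\varepsilon N$. This event depends only on the frozen angles.

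Suppose one such event has probability at least $2^{-\kappa N}$. Condition on it, so that $D(\nu\|\mu)\le\kappa N$. Choose the active angles measurably, for example as the lexicographically first minimizer in the box. The averaged output has energy at most $E_0+\varepsilon N$, and hence entropy at most $N/t$. This contradicts Proposition 1.

The union bound over boxes now gives probability at most $2^{(3A\ell^2+3)kN-k^3N}\le2^{-k^2N}$. Finally, there are at most $(2eL/k)^{kN}\le L^{kN}$ masks of size at most $kN$. If $L\le2^{k/2}$, a union bound over masks proves the second assertion. □

## B Proof for Theorem 2

We again begin with the lemmas. We use the standard bound $(e\Delta)^j$ on the number of connected $j$-vertex sets containing a given vertex.

A *window* is a run of at most $m$ consecutive frozen layers in (1). Put $\delta=m\gamma^2$. Let $F(z)$ be the product of the window's gates with every angle multiplied by $z$, and let $F=F(1)$. For a Pauli $O$ on a single qubit $v$, expand the entire function

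$$F(z)^{-1}OF(z)=\sum_{j\ge0}z^jO_j,\qquad O_j=\sum_Pa_{j,P}P.$$

**Lemma 4.** *For $j\ge1$, we have $\sum_P\|a_{j,P}\|_{L^2}\le(C\delta)^{j/2}$.*

*Proof.* Let $\mathrm{sz}(P)$ be the least size of a connected set containing $v$ and the support of $P$. Take complex $z$ with $u=|z|^2\gamma^2\le1/2$. Conjugate by one gate at a time, and write $a_P$ for the current Pauli coefficients.

A gate sends a string $P$ that anticommutes with its generator $G$ to $\cos(z\theta)P+i\sin(z\theta)GP$. The angle is symmetric and independent of the current coefficients, so cross terms vanish, as in [1, Lemma 2]. Thus the numbers $\mathbb E|a_P|^2$ evolve linearly, with weights

$$\mathbb E|\cos z\theta|^2\le\tfrac12(e^{2u}+1)\le1+2u,\qquad\mathbb E|\sin z\theta|^2\le\tfrac12(e^{2u}-1)\le2u.$$

At most $(\Delta+1)\,\mathrm{sz}(P)$ generators of a sublayer anticommute with $P$. This set does not change during the sublayer, because its generators commute. Each of them increases the size by at most $\Delta$. So the quantity $\Phi_\lambda=\sum_Pe^{\lambda\,\mathrm{sz}(P)}\mathbb E|a_P|^2$ satisfies, across one sublayer,

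$$\Phi_\lambda^{\rm after}\le\Phi_{\lambda'}^{\rm before},\qquad\lambda'=\lambda+4u(\Delta+1)e^{\lambda\Delta}.$$

Take $\lambda=\ln(8e\Delta)$ and $|z|^2\delta=c_0:=[8(\Delta+1)e^{(\lambda+1)\Delta}]^{-1}$. Over at most $2m$ sublayers, the exponent increases by at most 1. Hence $\Phi_\lambda\le e^{\lambda+1}$ at the end. Parseval's identity on this circle gives

$$\sum_Pe^{\lambda\,\mathrm{sz}(P)}\|a_{j,P}\|_{L^2}^2\le e^{\lambda+1}(\delta/c_0)^j.$$

At most $(4e\Delta)^n$ strings have size $n$, so $\sum_Pe^{-\lambda\,\mathrm{sz}(P)}\le1$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 5.** *There is an integer $A'=A'(\Delta)$ such that the following holds for every integer $\ell\ge1$ and every window with $\delta\le2^{-A'\ell}$. There is a unitary $W$, depending on the window's angles, such that each of $W$ and $W^{-1}$ can be realized in any $2^{A'\ell}$ consecutive layers of (1), and*

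$$\mathbb E\,\|[O,FW^{-1}]\|\le2^{1-\ell^2}\quad\text{for every single-qubit Pauli }O.$$

*Proof.* **Construction.** Let $\mathcal P_1$ be the set of generators. Obtain $\mathcal P_{j+1}$ by adding to $\mathcal P_j$ all strings $iGP$, up to sign, with $P\in\mathcal P_j$ and $G$ a generator that anticommutes with $P$. The space $\mathfrak g_j=i\,\mathrm{span}_{\mathbb R}\mathcal P_j$ is spanned by nested brackets of at most $j$ generators. The Jacobi identity gives $[\mathfrak g_j,\mathfrak g_{j'}]\subset\mathfrak g_{j+j'}$.

Start with $W_0=I$, and suppose that $W_{j-1}(z)^{-1}F(z)=I+O(z^j)$. By the formal Baker–Campbell–Hausdorff formula, its $z^j$ coefficient lies in $\mathfrak g_j$. Write this coefficient as $i\Omega_j=i\sum_{P\in\mathcal P_j}x_{j,P}P$, and set

$$W_j(z)=W_{j-1}(z)\prod_{P\in\mathcal P_j}e^{iz^jx_{j,P}P}.$$

Then $W_j(z)$ agrees with $F(z)$ through order $j$. Put $W=W_\ell(1)$.

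**Depth.** If $G$ and $P$ anticommute, then $iGP=e^{i\pi G/4}Pe^{-i\pi G/4}$. So a factor of degree $j$ is a product of at most $2j-1$ generator rotations, supported in a connected set of size at most $(\Delta+1)j$. This set meets the sets of only $2^{O(\ell)}$ other factors.

Color the factors of each degree with $2^{O(\ell)}$ colors so that equal colors have disjoint sets, and order each product by color. Rotations with disjoint supports fit together into two consecutive layers. Hence $2^{O(\ell)}$ layers suffice for either $W$ or $W^{-1}$.

**Coefficients.** Expanding a conjugation of $O$ by these factors produces nested commutators indexed by sequences $(j_1,P_1),\dots,(j_s,P_s)$. Each sequence occurs at most once, and its term has norm at most $\prod_i2|x_{j_i,P_i}|$.

If the term is nonzero and $j_1+\dots+j_{s-1}\le\ell$, then every $P_i$ meets the ball of radius $(\Delta+1)\ell$ around $O$. The number of factors meeting such a ball is at most some $M=2^{O(\ell)}$. Define

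$$b_j=2M\max_P\|x_{j,P}\|_{L^{2\ell/j}},\qquad1\le j\le\ell.$$

Let $O'_j$ be the $z^j$ coefficient of $W_{j-1}(z)^{-1}OW_{j-1}(z)$. It involves only sequences with $s\ge2$, and $O_j=O'_j-i[\Omega_j,O]$. Given $P$, choose $O$ to anticommute with it. Comparing coefficients of $PO$ gives

$$2|x_{j,P}|\le|a_{j,PO}|+\|O'_j\|.$$

A polynomial $a$ of degree at most $j$ in Gaussian variables satisfies $\|a\|_{L^q}\le(q-1)^{j/2}\|a\|_{L^2}$ for $q\ge2$ [21]. Together with Lemma 4 and Hölder's inequality, this yields

$$b_j\le M\Big[(C\ell\delta)^{j/2}+\sum_{s\ge2}\ \sum_{j_1+\dots+j_s=j}b_{j_1}\cdots b_{j_s}\Big].\tag{5}$$

Choose $A'$ so large that

$$\sum_{j\ge1}(C\ell\delta)^{j/2}\,2^{\ell j}\le\frac1{8M^2}.\tag{6}$$

Let $y_j=\sum_{i\le j}b_i2^{\ell i}$, with $y_0=0$. If $y_{j-1}\le1/(4M)$, then (5) and (6) give $y_j\le M[1/(8M^2)+2y_{j-1}^2]\le1/(4M)$. By induction, $y_\ell\le1/(4M)$.

**Remainder.** Conjugate $O$ by the factors of $W$ one at a time. Expand each retained term by Taylor's theorem, keeping total degree at most $\ell$. Conjugation is an isometry. Each Taylor remainder is therefore bounded by the first omitted nested commutator, and later conjugations preserve its norm.

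The retained terms sum to $\sum_{j\le\ell}O_j$. Each omitted sequence has total degree in $(\ell,2\ell]$, and its proper prefixes have degree at most $\ell$. Hölder's inequality gives

$$\mathbb E\Big\|W^{-1}OW-\sum_{j\le\ell}O_j\Big\|\le\sum_s\ \sum_{\ell<j_1+\dots+j_s\le2\ell}b_{j_1}\cdots b_{j_s}\le2^{-\ell^2}\sum_{s\ge1}y_\ell^s\le2^{-\ell^2}.$$

Lemma 4 and (6) also give $\sum_{j>\ell}\mathbb E\|O_j\|\le2^{-\ell^2}$. The claim follows because $\|[O,FW^{-1}]\|=\|F^{-1}OF-W^{-1}OW\|$. □

*Proof of Theorem 2.* Put $n=2^{A'\ell}$, and take the largest $\ell$ with $2n(2cn+1)\le k$. Then $\ell=\Theta(\log k)$. Let $m=\lfloor L/(cn)\rfloor$. If $m=0$, then $2L\le k$, and we make every layer active.

Otherwise, make the first $L_0$ layers active. After them, alternate $n$ active layers with $m$ frozen layers until the circuit ends. Since $m\ge L/(2cn)$, there are at most $2cn+1$ periods, so the mask has the stated size. Every window has $\delta\le1/n$.

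Set the first $L_0$ layers to attain $E^{(L_0)}$. Set each active group to the $W^{-1}$ of the window that follows it, or to the identity if none follows. Let $K$ be the product of all rotations after layer $L_0$. Commutator norms are subadditive over products of unitaries, so Lemma 5 gives

$$\mathbb E\|[O,K]\|\le(2cn+1)\,2^{1-\ell^2}=:\eta.$$

Conjugation by $U\,\mathrm{CZ}^L$ turns a single-qubit Pauli into a unitary that is a combination of strings of weight at most $\Delta+1$. The moduli of its coefficients sum to at most $\sqrt3$. Hence $H'=\mathrm{CZ}^LU^\dagger HU\,\mathrm{CZ}^L$ satisfies

$$\mathbb E\|K^\dagger H'K-H'\|\le\sqrt3\,(\Delta+1)\,\eta\,\|H\|_{\rm loc}\le k^{-(\log k)/C}\|H\|_{\rm loc}.$$

This bounds the expected excess over $E^{(L_0)}$. □

## C Proof for Corollary 2

**Lower bound.** Take $\ell=\lfloor\sqrt{\log(1/\varepsilon)/(2A)}\rfloor$, so that $1/t\ge\sqrt\varepsilon$. A mixture of states within trace distance $2\varepsilon$ of a fixed pure state has entropy at most $h_2(2\varepsilon)+2\varepsilon N\le N\sqrt\varepsilon$. By Proposition 1 with the empty mask, $\psi(\boldsymbol\theta)$ therefore lies in any given such ball with probability less than $2^{-\kappa N}$.

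Circuits with at most $T=2^{\ell/4}N$ two-qubit gates have an $\varepsilon$-net of size $(NT/\varepsilon)^{O(T)}$. Since $N\le1/\varepsilon$, this size is $2^{O(\ell^2T)}\le2^{\kappa N/2}$. By the union bound, such a circuit suffices with probability at most $2^{-\kappa N/2}$.

**Upper bound.** Now take $\ell$ to be a large constant multiple of $\sqrt{\log(1/\varepsilon)}$. If $L<c\,2^{A'\ell}$, the original circuit is already small enough. Otherwise, divide it into $2^{O(\ell)}$ windows as in Lemma 5, and replace each $F$ by its $W$. This uses $N2^{O(\ell)}$ gates.

Averaging over Pauli conjugations shows that $FW^{-1}$ is within $\sum_O\|[O,FW^{-1}]\|$ of a scalar, where $O$ runs over the $3N$ single-qubit Paulis. It is therefore within twice that distance of a phase. Summed over all windows, the expected operator-norm error, up to a phase, is at most $N2^{-\ell^2+O(\ell)}\le\varepsilon/100$. Markov's inequality completes the proof. □

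## References

[1] Y. Peng, X. Li, S. Y.-C. Chen, K. Zhang, Z. Liang, Y. Wang, and Y. Du. TITAN: A trajectory-informed technique for adaptive parameter freezing in large-scale VQE. *NeurIPS*, 2025. arXiv:2509.15193.

[2] K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao. Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits. *NeurIPS*, 2022.

[3] C. Kverne, M. Akewar, Y. Huo, T. Patel, and J. Bhimani. WSBD: Freezing-based optimizer for quantum neural networks. arXiv:2602.11383, 2026.

[4] M. Kölle et al. Investigating the lottery ticket hypothesis for variational quantum circuits. arXiv:2509.11190, 2025.

[5] L. Funcke, T. Hartung, K. Jansen, S. Kühn, and P. Stornati. Dimensional expressivity analysis of parametric quantum circuits. *Quantum*, 5:422, 2021.

[6] T. Haug, K. Bharti, and M. S. Kim. Capacity and quantum geometry of parametrized quantum circuits. *PRX Quantum*, 2:040309, 2021.

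[7] J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert, and N. Yunger Halpern. Linear growth of quantum circuit complexity. *Nature Physics*, 18:528, 2022.

[8] C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, and X. Tan. Incompressibility and spectral gaps of random circuits. arXiv:2406.07478, 2024.

[9] Z. Li. One gate at a time: Complexity growth in random quantum circuits. arXiv:2609.17457, 2026.

[10] D. Poulin, A. Qarry, R. Somma, and F. Verstraete. Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. *Physical Review Letters*, 106:170501, 2011.

[11] J. Haah, M. B. Hastings, R. Kothari, and G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. arXiv:1801.03922, 2018.

[12] A. Zlokapa, R. R. Allen, and A. W. Harrow. Optimal lower bounds for Hamiltonian simulation. arXiv:2607.19852, 2026.

[13] D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. *Communications in Mathematical Physics*, 270:359, 2007.

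[14] T. Sagawa and M. Ueda. Second law of thermodynamics with discrete quantum feedback control. *Physical Review Letters*, 100:080403, 2008.

[15] M. J. Bremner, J. L. Dodd, M. A. Nielsen, and D. Bacon. Fungible dynamics: There are only two types of entangling multiple-qubit interactions. *Physical Review A*, 69:012313, 2004.

[16] C. M. Dawson and M. A. Nielsen. The Solovay–Kitaev algorithm. *Quantum Information and Computation*, 6:81, 2006.

[17] W. Magnus. On the exponential solution of differential equations for a linear operator. *Communications on Pure and Applied Mathematics*, 7:649, 1954.

[18] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, and S. Zhu. Theory of Trotter error with commutator scaling. *Physical Review X*, 11:011020, 2021.

[19] A. Winter. Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints. *Communications in Mathematical Physics*, 347:291, 2016.

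[20] H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *Journal of Mathematical Physics*, 43:2097, 2002.

[21] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
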